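# A Sharp Detection Threshold for Condition-Specific Changes under Arbitrary Background Activity

Claude

*Autonomous unpublished manuscript*

## Abstract

Changes that belong to one experimental condition are often hidden by background activity shared by all conditions. We determine how much such a background can hide. Two conditions are presented in random order during two epochs of $n$ trials, recorded on $D$ channels. The background is additive and independent of the labels and of the condition-specific activity, but is otherwise arbitrary. The condition-specific activity is independent across trials. The change adds a bounded number of sources of bounded kurtosis to one condition in one epoch.

We construct a polynomial-time test that holds its level at every sample size. For large $D$ and $n\ge CD\log D$, it detects the change once its signal-to-noise ratio under the best spatial filter exceeds $(4+\varepsilon)\sqrt{D/n}$. The constant $4$ is optimal. With Gaussian data and no background at all, no test works below $2\sqrt{D/n}$, so an arbitrary background costs at most a factor of two. The main tool is a regularity lemma that splits an arbitrary distribution into boundedly many pieces on which quadratic forms concentrate.

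## 1 Introduction

A user of a brain-computer interface alternates at random between two imagined movements. Learning may alter the activity that accompanies one of them. Meanwhile fatigue, muscle activity and loose electrodes alter the recording in both, often far more strongly. The analyst wants to know whether anything has changed that is specific to a condition.

Blythe, Meinecke, von Bünau and Müller [1] modelled such data as the sum of a background system and a condition-specific system. They remove the non-stationary part of the background by Stationary Subspace Analysis (SSA) [2] and study what remains. Their guarantee assumes uniformly random condition-specific patterns, and it needs both the dimension and the number of conditions to grow. It provides neither a significance test nor a detection limit. Other work on SSA treats identifiability [3] and further estimators [4]. Contrastive methods such as [5] separate additive components of identically distributed samples.

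Sharp detection limits are known when the noise has a prescribed form. For Gaussian data, a low-rank change of covariance becomes reliably detectable at the Baik–Ben Arous–Péché (BBP) threshold [6–8]. For several spiked models with independent entries, an entrywise transformation does at least as well as in the Gaussian case [9–11]. Minimax rates for covariance change points in sub-Gaussian data are given in [12]. These results do not cover a background that is heavy-tailed, dependent across channels and different in every trial.

We show that, in a randomized experiment with $n\ge CD\log D$ trials, the background needs no model. For a difference of bounded rank and bounded kurtosis between two conditions, one polynomial-time test attains the Gaussian BBP threshold under **every** additive background that is independent of the labels and of the signal (Theorem 2.2). Thus Gaussian noise is least favourable, as in the Chernoff–Savage theorem for location [13]. From this we derive the exact minimax threshold for a condition-specific *change*, where the two conditions may also differ by arbitrary stationary activity (Theorem 2.1). We know of no earlier result that gives these constants without assumptions on the law of the noise.

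Section 2.1 sets out the model, Section 2.2 describes the test, and Section 2.3 states the guarantees. Section 3 applies them to change points at unknown times. The proofs are in the appendices.

## 2 Model and Test Construction

### 2.1 Generative Model

Trials $1,\dots,n$ form the early epoch and trials $n+1,\dots,2n$ the late epoch. The observed labels $k_t$ are independent and uniform on $\{1,2\}$. Trial $t$ yields

$$x_t=b_t+r_{k_t,t}+\mathbf 1\{t\text{ is affected}\}\,\xi_t\in\mathbb R^D. \tag{1}$$

All the variables $k_t,b_t,r_{k,t},\xi_t$ are independent.

- The **background** $b_t$ has an arbitrary law, which may be different for each $t$. Point masses are allowed. Hence, by conditioning, the model covers any temporally dependent background that is independent of the other variables.
- The **condition-specific activity** $r_{k,t}$ has an arbitrary law that depends on $k$ but not on $t$.
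- The **change** affects the trials of one condition in one epoch. The $\xi_t$ are identically distributed, with mean zero and covariance $\Delta$, and

$$\operatorname{rank}\Delta\le s,\qquad \mathbb E(w^\top\xi_t)^4\le\kappa\,(w^\top\Delta w)^2\quad\text{for all }w. \tag{2}$$

The null hypothesis is $\xi_t=0$. None of the laws is known, and neither is the affected condition or epoch. An increase or a decrease in the power of a Gaussian source is an example with $s=1$ and $\kappa=3$.

Let $x_*$ be a trial chosen uniformly at random. We measure the change by its signal-to-noise ratio under the best spatial filter,

$$\rho=\sup_w\frac{w^\top\Delta w}{\operatorname{Var}(w^\top x_*)}.$$

The ratio is taken to be zero when the variance is zero or infinite. If we have conditioned on the background, the variance is conditional too.

We also use a simpler model with one epoch and independent uniform signs $e_t=\pm1$ as labels:

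$$y_t=b_t+\mathbf 1\{e_t=1\}\,\xi_t,\qquad t=1,\dots,n. \tag{3}$$

The assumptions on $b_t$ and $\xi_t$ are the same, and $\rho$ is defined with $y_*$ in place of $x_*$.

### 2.2 Test Construction

Match late trials with early trials of the opposite condition, and **add** the two trials of each pair. Every sum contains one copy of each condition's stationary activity. Under the null hypothesis its law therefore does not depend on which condition came first. This reduces model (1) to model (3). The underlying convolution identity also appears in distributional difference-in-differences [14].

In model (3), the classical approach is to whiten the data and take the top eigenvalue of $(nD)^{-1/2}\sum_t e_ty_ty_t^\top$. For Gaussian noise the null spectrum ends near $2$. Other backgrounds with the same covariance behave differently. If each trial is an artifact of size $\sqrt D$ in a single random channel, the matrix is diagonal and its top eigenvalue is of order $\sqrt{\log D}$. Our test therefore has four stages, which use disjoint sets of trials.

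1. **Whiten.** Estimate a robust scatter matrix and discard extreme trials.
2. **Split.** Divide the sample space into boundedly many overlapping cells, until quadratic forms concentrate within the cells. Whiten each cell separately.
3. **Reduce.** Keep the leading eigenvectors of the label-weighted covariance matrix of the cellwise whitened data. Then shrink this subspace repeatedly on fresh trials.
4. **Test.** Compare the power of the two label classes in the final subspace, using a sign-flip bound.

Stage 2 terminates because each useful split lowers an average log-determinant, the same functional that appears in the SSA objective. By Jensen's inequality, whitening the cells separately does not weaken the signal.

Potential arguments of this kind are familiar from weak regularity [15] and from decompositions of measures [16]. Concentration of quadratic forms is a known sufficient condition for the Marchenko–Pastur law [17]. The semidefinite duality that we use is the one behind the noncommutative little Grothendieck inequality [18].

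### 2.3 Theoretical Results

Running times count real arithmetic operations, with eigenproblems and semidefinite programs solved to the required accuracy.

**Theorem 2.1.** *Fix $\varepsilon,\beta\in(0,1)$ and $s,\kappa\ge1$. There are constants $C,c>0$ and, for every $\alpha\in(0,1)$, a randomized polynomial-time test in model (1) with the following properties.*

*(a) For all $n$ and $D$, the test rejects with probability at most $\alpha$ under the null hypothesis.*

*(b) Suppose that $D\ge C$, $n\ge CD\log D$ and $\alpha\ge e^{-cD}$. If (2) holds and*

$$\rho\ge(4+\varepsilon)\sqrt{D/n},$$

*then the test rejects with probability at least $1-\beta$.*

**Theorem 2.2.** *The same statement holds in model (3) with $2+\varepsilon$ in place of $4+\varepsilon$. Under the assumptions of (b), with probability at least $1-\beta$, the procedure also returns at most $s+1$ affine filters $f(y)=w^\top y+w_0$, one of which satisfies*

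$$w^\top\Delta w>c\,\rho\cdot\operatorname{median}f(y_*)^2 .$$

**Proposition 2.3.** *Let $0<\theta<1$ and $n\ge2D/(1-\theta^2)$. In each of the following settings, every test of level $\alpha$ has power at most $\sqrt\alpha\,(2/(1-\theta^2))^{1/4}$ against some Gaussian alternative with $\Delta$ of rank one:*

1. *model (3), with $\rho=2\theta\sqrt{D/n}$;*
2. *model (1), with $\rho=4\theta\sqrt{D/n}$;*
3. *model (1) with the background known to be zero, and $\rho=2\theta\sqrt{D/n}$.*

*Proofs.* See Appendix A for Theorem 2.2, Appendix B for Theorem 2.1 and Appendix C for Proposition 2.3.

Parts 1 and 2 of the proposition show that the constants in both theorems are optimal: below them, no test can make both error probabilities small, whatever its running time. Part 3 shows that removing the background altogether would lower the minimax threshold by at most a factor of two. The proposition is a standard second-moment calculation. The new content lies in the theorems.

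The theorems require one good spatial filter to exist, and it need not be known. In the model of [1], the background is $A^{\mathfrak s}\mathbf s^{\mathfrak s}(t)+A^{\mathfrak n}\mathbf s^{\mathfrak n}(t)$, and the stationary projection satisfies $P^{\mathfrak s}A^{\mathfrak n}=0$. Restricting $w$ to its row space gives

$$\rho\ \ge\ \sup_v\frac{v^\top P^{\mathfrak s}\Delta (P^{\mathfrak s})^\top v}{\operatorname{Var}(v^\top P^{\mathfrak s}x_*)}.$$

The right side does not involve the non-stationary sources. The guarantee therefore holds whatever their strength, with two conditions and without estimating $P^{\mathfrak s}$.

## 3 Application to Change-Point Detection

Suppose that there are $N$ trials and that the laws of $r_{1,t}$ and $r_{2,t}$ may change at unknown times. Apply the test of Theorem 2.1 at level $\alpha/N^2$ to every window of even length.

**Corollary 3.1.** *With probability at least $1-\alpha$, every rejected window contains a change in a condition-specific law. If $\log(N^2/\alpha)\le cD$, then any given window that follows model (1) and meets the other assumptions of Theorem 2.1(b) is rejected with probability at least $1-\beta$.*

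*Proof.* There are at most $N^2$ windows. Apply part (a) and a union bound to those that contain no such change. The second claim is part (b). ∎

So the epochs need not be chosen in advance, and the search over times and scales does not raise the threshold. Change points of the background do not inflate the error rate. Reading rejected windows as simultaneous confidence statements follows [19]. With more than two equally likely conditions, the test can be applied to the trials of each pair of conditions.

## 4 Concluding Discussion

In a randomized additive model with $n\ge CD\log D$, a change of bounded rank and kurtosis can be detected as soon as it exceeds an explicit multiple of the variance that passes through the best spatial filter. No other property of the background enters the guarantee.

The result has limits. The condition-specific activity must be independent across trials, and the background must not react to the labels. The covariance change must be of one sign. We do not treat $n$ proportional to $D$. The constant $4$ is a worst case over backgrounds, and particular backgrounds allow less. Finally, the constants in the construction are very large, so the algorithm shows what is possible in polynomial time and is not yet a practical method.

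## Appendix A. Proof of Theorem 2.2

### A.1 Conventions

We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean or Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the trace inner product.

Append a constant coordinate to the data, so that variances become second moments. After adjusting $\varepsilon$, we may fix a filter $w$ with $0<v_w:=\mathbb E(w^\top y_*)^2<\infty$ and

$$w^\top\Delta w/v_w\ \ge\ \max\{2(1+\varepsilon)\sqrt{D/n},\ \rho/2\}.$$

For part (b), it suffices to prove success with probability $1-5\beta-o(1)$ along every sequence of instances with $D\to\infty$ and $n/(D\log D)\to\infty$. "With high probability" means with probability $1-o(1)$. If any step of the procedure is undefined, the test accepts.

Put

$$\delta=\frac{\varepsilon}{100},\quad \tau=\delta\beta,\quad L=\frac2{\delta\beta},\quad a=\frac{\delta}{2s},\quad c_0=\frac{a^3}{13},\quad \gamma=(\log D)^{-1/4}.$$

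Three more constants $q,\eta,R$ will be chosen, in that order. Constants $C,c$ depend only on $\varepsilon,\beta,s,\kappa$. The symbols $O(\cdot)$ and $o(\cdot)$ may also depend on $q,\eta,R$. Fix a smooth nonincreasing function $\varphi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty]$.

A *pilot* contains each unused trial independently with probability $p=(D\log D/n)^{1/2}$. Thus $p\to0$ and $pn/(D\log D)\to\infty$. At each stage we condition on everything used so far. The unused trials remain independent and keep their laws.

We use the following consequence of the matrix Bernstein inequality [20]. If $W_t\succeq0$ are independent, have dimension at most $D^2$ and satisfy $\|W_t\|\le\zeta/\log D$, then

$$\mathbb E\Big\|\sum_t(W_t-\mathbb EW_t)\Big\|\le C\Big(\zeta+\zeta^{1/2}\Big\|\sum_t\mathbb EW_t\Big\|^{1/2}\Big). \tag{4}$$

### A.2 Whitening

Draw a pilot $I_0$ and let $S=(pn)^{-1}\sum_{t\in I_0}y_ty_t^\top$. Put $|x|_0^2=x^\top S^+x$ on the range of $S$, and $|x|_0=\infty$ elsewhere. Define

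$$\mathcal E=\{|x|_0^2\le9LD\},\qquad \mu_1=\frac1n\sum_{t\notin I_0}\operatorname{law}(y_t),\qquad \Sigma_1=\int_{\mathcal E}xx^\top d\mu_1 .$$

From a second pilot $I_1$ form

$$\hat\Sigma=\tau S+(pn)^{-1}\sum_{t\in I_1}\mathbf 1_{\mathcal E}(y_t)\,y_ty_t^\top .$$

Change coordinates so that $\hat\Sigma$ is an orthogonal projection. In these coordinates set $\lambda=\|\Delta\|/2$.

**Lemma A.1.** *With probability at least $1-2\beta-o(1)$:*

*(a) $\mu_1(|x|_0^2>LD)\le\delta$ and $\Sigma_1\preceq(1+o(1))I$;*

*(b) $\tau|x|^2\le|x|_0^2\le C\gamma^2D|x|^2$ on the range of $S$;*

*(c) $\mathbb E|\xi_t|_0^2\le3s$ and $(1+2\delta)^{-1}w^\top\Delta w/(2v_w)\le\lambda\le C$.*

*Proof.* We first establish three facts about $S$.

*Few trials are extreme.* This is a leave-one-out argument as in [21]. Let $\ell_t$ be the squared norm of $y_t$ defined like $|\cdot|_0^2$, but from $\sum_{t'\in I_0\setminus\{t\}}y_{t'}y_{t'}^\top$. It is independent of the event $t\in I_0$. For $t\in I_0$, the ratio $\ell_t/(1+\ell_t)$ is the leverage of trial $t$, read as $1$ if $\ell_t=\infty$. Leverages sum to at most $D$, so

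$$p\sum_t\mathbb E\frac{\ell_t}{1+\ell_t}\le D.$$

For $t\notin I_0$ we have $|y_t|_0^2=pn\ell_t$. Since $LD\le pn$, Markov's inequality gives $\mathbb E\mu_1(|x|_0^2>LD)\le2/L$. The first claim of (a) follows, with probability at least $1-\beta$.

*With high probability, $S\succeq\Delta/3$.* Write $\Delta=UU^\top$, where $U$ has full column rank. The pilot data matrix is $B+\Xi U^\top$, where $B$ has rows $b_t^\top$. The rows of $\Xi$ are independent and centred, have covariance $I/2$, and are independent of $B$. Let $\Pi$ project onto the column space of $B$. Then

$$pnS\succeq U\Xi^\top(I-\Pi)\Xi U^\top.$$

By (2), $\Xi^\top\Xi/(pn)\to I/2$ in probability. Also $\mathbb E\operatorname{tr}\Xi^\top\Pi\Xi\le sD=o(pn)$. This proves the claim.

*With high probability, $\Sigma_1\preceq C\gamma^2DS$.* The sets $\{x:|v^\top x|>1\}$ have VC dimension $O(D)$. By symmetrization, their pilot frequencies, normalized by $pn$, approximate their probabilities under $y_*$ uniformly, with expected error $O(\sqrt{D/(pn)})=o(\gamma^2)$. Suppose $v^\top Sv\le1$. The pilot frequency of $\{(v^\top x)^2>\sqrt D\}$ is at most $D^{-1/2}$, so its $\mu_1$-measure is at most $\gamma^2$. On $\mathcal E$ we have $(v^\top x)^2\le9LD$. Hence $v^\top\Sigma_1v\le\sqrt D+9LD\gamma^2$.

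Now apply (4) on the range of $S$, in the metric $\Sigma_1+\tau S$. The summands have norm at most $9LD/(\tau pn)$, so $\hat\Sigma$ lies between $(1\pm o(1))(\Sigma_1+\tau S)$. Together with $\hat\Sigma\succeq\tau S$ and the facts above, this proves (a), (b) and the upper bounds in (c).

Finally, $\mathbb E\,w^\top Sw=v_w$ and $w^\top\Sigma_1w\le v_w$. So $w^\top\hat\Sigma w\le(1+2\delta)v_w$ with probability $1-\beta-o(1)$. Since $w^\top\Delta w\le2\lambda\,w^\top\hat\Sigma w$, the lower bound in (c) follows. ∎

Assume these conclusions from now on. In particular,

$$\lambda\ge\frac{1+\varepsilon}{1+2\delta}\sqrt{D/n}\ \ge\ \sqrt{D/n}. \tag{5}$$

Let $\chi_0(x)=\varphi(|x|_0^2/(LD))$. Call $\chi$ *$g$-smooth* if $0\le\chi\le\chi_0$ and, on the range of $S$, it is $C^2$ with gradient and Hessian of norm at most $g$. By (b), $\chi_0$ is $C\gamma$-smooth and $|x|^2\le CD$ on $\mathcal E$.

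For a set $J$ of unused trials write $m_J(\chi)=n^{-1}\sum_{t\in J}\mathbb E\chi(y_t)$. The next lemma shows that a smooth weight passes the signal almost undistorted.

**Lemma A.2.** *Let $\chi$ be $g$-smooth, and put $W_t=\mathbb E[e_t\chi(y_t)y_ty_t^\top]$. Then $|\mathbb Ee_t\chi(y_t)|\le C\lambda g$, and*

$$\Big\|\frac1n\sum_{t\in J}W_t-m_J(\chi)\frac\Delta2\Big\|\le C\lambda g,\qquad \Big\|\frac1{nD}\sum_{t\in J}W_t^2\Big\|\le C\Big(g^2+\frac1D\Big).$$

*Proof.* Write $\xi=\xi_t$. It lies in the range of $S$. By (2) and Minkowski's inequality, $\mathbb EQ(\xi)^2\le\kappa(\mathbb EQ(\xi))^2$ for every nonnegative quadratic form $Q$. Hence $\mathbb E|\xi|^j\le C\lambda$ for $j=2,3,4$, and $\mathbb E|\xi|^2|\xi|_0^2\le C\lambda$.

Let $z_t=b_t+\upsilon\xi$, where $\upsilon$ is independent with density $2(1-\upsilon)$ on $[0,1]$. For $f=\chi$ or $f=\chi\,xx^\top$, Taylor's formula and $\mathbb E\xi=0$ give

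$$\mathbb Ee_tf(y_t)=\tfrac12\mathbb E[f(b_t+\xi)-f(b_t)]=\tfrac14\mathbb E\,\partial_\xi^2f(z_t).$$

This proves the first claim. For the others, use

$$\partial_\xi^2(\chi\,xx^\top)=2\chi\,\xi\xi^\top+2\,\partial_\xi\chi\,(\xi x^\top+x\xi^\top)+\partial_\xi^2\chi\;xx^\top .$$

Both $\chi(z_t)$ and $\chi(y_t)$ are within $g|\xi|$ of $\chi(b_t)$. So the first term contributes $\mathbb E\chi(y_t)\,\Delta/2$ to $W_t$, up to an error of norm $C\lambda g$. The other two terms contribute a matrix between $-gF_t$ and $gF_t$, where

$$F_t=\Delta+\mathbb E\big[|\xi|^2\,\mathbf 1\{|z_t|_0^2\le2LD\}\,z_tz_t^\top\big].$$

Clearly $\|F_t\|\le CD$. We claim that $n^{-1}\sum_{t\in J}F_t\preceq C\lambda I$. On the event in the indicator there are two cases.

- If $|\xi|_0^2\le LD$, then $b_t\in\mathcal E$. Use $z_tz_t^\top\preceq2b_tb_t^\top+2\xi\xi^\top$, the independence of $b_t$ and $\xi$, and $n^{-1}\sum_{t\in J}\mathbb E\mathbf 1_{\mathcal E}(b_t)b_tb_t^\top\preceq2\Sigma_1$. The last bound holds because $y_t=b_t$ when $e_t=-1$.
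- Otherwise $|z_t|^2\le2|\xi|_0^2/\tau$, and we use $\mathbb E|\xi|^2|\xi|_0^2\le C\lambda$.

This proves the claim and the first displayed bound. The second follows because $-F\preceq W\preceq F$ implies $W^2\preceq\|F\|F$. ∎

### A.3 The Regularity Lemma

Set aside disjoint batches $J_1,J_2,\dots$ by placing each unused trial in $J_j$ with probability $p_j=\delta/(2j^2)$. Let $\mu$ be $n^{-1}$ times the sum of the laws of the remaining unused trials. By Chebyshev's inequality, with high probability,

$$m_{J_j}(\chi_0)\ge p_j/2\quad(j\le\log D),\qquad \int\chi_0\,d\mu\ge1-3\delta. \tag{6}$$

We will draw a bounded number of further pilots from the remaining trials. By (4), the part of $\mu$ that they remove has mass $o(1)$, and its second-moment matrix on $\mathcal E$ has norm $o(1)$.

Consider a matrix function $F\succeq0$ of dimension at most $D^2$, determined by the past. Suppose that $\|F\|=O(D)$ and that, uniformly over measures $\nu$,

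$$\Big\|\int F\,d\nu\Big\|=O\Big(\nu(\mathbb R^D)+\Big\|\int_{\mathcal E}xx^\top d\nu\Big\|\Big). \tag{7}$$

Then removing the pilots changes $\int F\,d\mu$ by $o(1)$. By (4), the sum $(pn)^{-1}\sum F(y_t)$ over a fresh pilot estimates this integral to within $o(1)$, with high probability.

For $0\le\chi\le\chi_0$ this applies to $\chi$, to $\chi\,xx^\top$, and to $D^{-1}\chi\operatorname{vec}(xx^\top)\operatorname{vec}(xx^\top)^\top$. For the last of these, use $(x^\top Bx)^2\le CD|Bx|^2$ on $\mathcal E$.

**Cells.** A cell is a function $0\le\chi\le\chi_0$ whose mass $m=\int\chi\,d\mu$ is bounded below. Write $\mathbb E_\chi$ for expectation under $\chi\mu/m$, and put $C_\chi=\delta I+\mathbb E_\chi xx^\top$. From a pilot, form the weighted empirical version $\hat C$ of $C_\chi$, and set

$$A=\hat C^{-1/2},\qquad M=I-\delta A^2,\qquad Z(x)=Axx^\top A-M .$$

Thus $0\preceq M\preceq I$. Let $Q(B)$ be the empirical version of $D^{-1}\mathbb E_\chi\langle Z,B\rangle^2$. The three moment estimates give, with high probability and for all symmetric $B$,

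$$\|\hat C-C_\chi\|=o(1),\qquad\|\mathbb E_\chi Z\|=o(1),\qquad \big|Q(B)-D^{-1}\mathbb E_\chi\langle Z,B\rangle^2\big|\le o(1)|B|^2. \tag{8}$$

Define the *irregularity* of the cell by

$$V=\frac1D\max_{\mathbb EB^2\preceq I}\mathbb E\,Q(B)=\frac1D\min\big\{\operatorname{tr}\Omega:\ \Omega\succeq0,\ Q(B)\le\operatorname{tr}(\Omega B^2)\text{ for all symmetric }B\big\}. \tag{9}$$

The maximum is over centred Gaussian symmetric matrices. It is a strictly feasible semidefinite program in the covariance of $B$, and the minimum is its dual. Feasible solutions with values within $1/D$ of $V$ suffice below.

**Lemma A.3.** *For every $\eta>0$ there is an $R$ with the following property. Using at most $R$ pilots and polynomial time, one can find at most $2^R$ cells $\chi_i$ that sum to $\chi_0$. With probability at least $1-\beta-o(1)$ they are $O(\gamma)$-smooth, satisfy (8), and obey*

$$\sum_im_iV_i\le\eta^4 .$$

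*Proof.* Start from the single cell $\chi_0$. In each round draw a pilot. For every cell $\chi$, draw an optimal Gaussian $B$ from (9) and replace $\chi$ by the two cells

$$\chi_\pm=\chi\cdot\Big(\frac12\pm\frac h4\Big),\qquad h(x)=\sin\frac{\langle Z(x),B\rangle}{D}.$$

All cells are at least $4^{-R}\chi_0$. With high probability $\|B\|\le\log D$ [20], so all cells are $O(\gamma)$-smooth.

Consider the potential

$$\Phi=\frac1D\sum_im_i\log\det C_{\chi_i}.$$

It lies in $[\log\delta,3]$, and by concavity it never increases. For one split, let $m_\pm$ be the masses of the children and $F=\operatorname{Cov}_\chi(h,xx^\top)$. Then

$$C_{\chi_\pm}=C_\chi\pm\frac{m}{4m_\pm}F\ \preceq\ 4C_\chi .$$

Since $\log(1+t)\le t-t^2/32$ on $(-1,3]$, the split lowers $\Phi$ by at least

$$\frac m{128D}\big|C_\chi^{-1/2}FC_\chi^{-1/2}\big|^2=\frac m{128D}\big|\mathbb E_\chi[hZ]\big|^2-o(1),$$

where the equality uses (8).

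For fixed $x$ in the support of $\chi_0$, the variable $f=\langle Z(x),B\rangle/D$ is a centred Gaussian. Its variance satisfies $\sigma(x)^2\le2|Ax|^4/D^2+2\le C$, and $\mathbb E_\chi\sigma^2=V+o(1)$. The identity $\mathbb E_B[f\sin f]=\sigma^2e^{-\sigma^2/2}$ gives

$$\mathbb E_B\big\langle\mathbb E_\chi[hZ],B\big\rangle\ge cD\,(V-o(1)).$$

Since $\mathbb E|B|^2\le D$, the Cauchy–Schwarz inequality yields $\mathbb E_B|\mathbb E_\chi[hZ]|^2\ge D(cV^2-o(1))$.

Thus, whenever (8) holds, a round lowers $\Phi$ in conditional expectation by at least $c\sum_im_iV_i^2-o(1)$. Here $c$ does not depend on $R$. Stop, before splitting, in a round chosen uniformly from $1,\dots,R$. Outside an event of probability $o(1)$, the sum $\sum_im_iV_i$ then has expectation at most $C/\sqrt R+o(1)$. Markov's inequality finishes the proof. ∎

**Trimming.** Small irregularity still permits a few directions with heavy tails. The dual solutions $\Omega_i$ of (9) locate them. Take $\eta\le\delta/2$, and let $\Pi_i$ project onto the eigenvectors of $\Omega_i$ with eigenvalues above $\eta^2$. Then $\sum_im_i\operatorname{rank}\Pi_i\le\eta^2D$. With $\psi_i=A_ix$, define

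$$\tilde\chi_i=\chi_i\;\varphi\Big(\frac{|\Pi_i\psi_i|^2}{\eta D}\Big)\,\varphi\Big(\frac{|\psi_i|^2-D}{\delta D}\Big),\qquad H(x)=\sum_i\tilde\chi_i(x)Z_i(x).$$

The functions $\tilde\chi_i$ are $O(\gamma)$-smooth, and $|H(x)|\le3D$.

**Lemma A.4.** *On the event of Lemma A.3, for large $D$ and all symmetric $B$,*

$$\sum_i\int\tilde\chi_i\,d\mu\ge1-4\delta,\qquad\int H^2d\mu\preceq(1+3\delta)D\,I,\qquad\int\langle H,B\rangle^2d\mu\le40\eta D|B|^2 .$$

*Proof.* By (8), $\mathbb E_{\chi_i}\psi_i\psi_i^\top\preceq(1+o(1))I$. Markov's inequality shows that the first cutoff removes mass at most $\eta+o(1)$. The second acts only where $\langle Z_i,I\rangle>\delta D$. As $Q_i(I)\le DV_i$, it removes mass at most $\eta^4/\delta^2+o(1)$. With (6), this proves the first bound.

Let $H_1=\sum_i\tilde\chi_i\psi_i\psi_i^\top$. Then $0\preceq H_1\preceq(1+2\delta)D\,I$, $\int H_1\,d\mu\preceq(1+o(1))I$ and $\|H-H_1\|\le1$. These give the second bound.

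For the third, let $|B|=1$. By convexity, $\langle H,B\rangle^2\le\sum_i\tilde\chi_i\langle Z_i,B\rangle^2$. In cell $i$ write $B=B'+B''$, where $B'=\Pi_i^\perp B\Pi_i^\perp$. Then $\langle Z_i,B\rangle$ is a sum of three terms.

- Dual feasibility gives $\mathbb E_{\chi_i}\langle Z_i,B'\rangle^2\le(\eta^2+o(1))D$.
- We have $|\psi_i^\top B''\psi_i|\le|\Pi_i\psi_i|\,(|B\psi_i|+|B\Pi_i^\perp\psi_i|)$. So its square integrates against $\tilde\chi_i\mu$ to at most $(8\eta+o(1))m_iD$.
- We have $\langle M_i,B''\rangle^2\le\operatorname{rank}B''\le2\operatorname{rank}\Pi_i$.

Summing over the cells gives at most $3(8\eta+3\eta^2+o(1))D\le40\eta D$. ∎

### A.4 The Spectral Step

We use the following published comparison. Let $Y=\mathbb EY+\sum_jX_j$ be real symmetric, where the $X_j$ are independent and centred and $\|X_j\|\le\varrho$. Put

$$\mathcal S(W)=\sum_j\mathbb EX_jWX_j,\qquad\sigma^2=\|\mathcal S(I)\|,\qquad v^2=\sup_{|B|=1}\sum_j\mathbb E\langle X_j,B\rangle^2 .$$

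For $\operatorname{Im}z>0$ there is a matrix $G_{\rm f}$ with $\|G_{\rm f}\|\le1/\operatorname{Im}z$ such that

$$G_{\rm f}=(z-\mathbb EY-\mathcal S(G_{\rm f}))^{-1},\qquad \|\mathbb E(z-Y)^{-1}-G_{\rm f}\|\le C\frac{\varrho\sigma^2+\varrho^3\log D}{(\operatorname{Im}z)^4}+\frac{v^2\sigma^2}{(\operatorname{Im}z)^5}. \tag{10}$$

The equation is the matrix Dyson equation of the free model [22]. The bound combines Theorem 2.8 of [23] with the resolvent universality theorem of [24].

**Lemma A.5.** *For $a,q,\beta\in(0,1)$ there is an $\eta_0>0$ with the following property. Let $D\ge1/\eta_0$, let $u$ be a unit vector, and let $\mathbb EY=\theta(\Theta+E)$. Assume that*

$$\Theta\succeq0,\qquad\operatorname{tr}\Theta\le1/a,\qquad u^\top\Theta u=1,\qquad\theta\ge1+a,$$

*and that $\|E\|$, $\|\mathcal S(I)-I\|$, $v^2$ and all $|X_j|^2\log D$ are at most $\eta_0$. Let $P$ project onto the top $\lceil qD\rceil$ eigenvectors of $Y$. Then $|Pu|^2\ge a^3/13$ with probability at least $1-\beta$.*

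*Proof.* It suffices to consider sequences with $\eta_0\to0$ along which $\theta$ converges in $[1+a,\infty]$. Put $X=\sum_jX_j$.

*Case $\theta\to\infty$.* We have $\mathbb E|Xu|^2\le2$ and $\mathbb E|X|^2\le2D$. Hence, with high probability, $u^\top Yu=(1+o(1))\theta$ and $|Yu|\le(1/a+o(1))\theta$. By Weyl's inequality, the eigenvalues of $Y$ outside the top $\lceil qD\rceil$ are at most $o(\theta)$. So $u^\top Yu\le|Pu|\,|Yu|+o(\theta)$, and $|Pu|\ge a-o(1)$.

*Case $\theta$ bounded.* Fix $z$ with $\operatorname{Im}z\ge2$. Let $\omega=1/(z-\omega)$ be the Stieltjes transform of the semicircle law on $[-2,2]$, and set $G_0=(z-\omega-\theta\Theta)^{-1}$. The matrix $G_0-\omega I=\omega\theta\Theta G_0$ has bounded nuclear norm.

By Cauchy–Schwarz on rank-one matrices, $\|\mathcal S(W)\|$ is at most $v^2$ times the nuclear norm of $W$. Hence $\mathcal S(G_0)=\omega I+o(1)$, and

$$G_{\rm f}-G_0=G_{\rm f}\,[\mathcal S(G_{\rm f}-G_0)+o(1)]\,G_0 .$$

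Both resolvents have norm at most $1/2$, and $\|\mathcal S(W)\|\le2\|W\|$. So $G_{\rm f}-G_0=o(1)$. By (10), the resolvent $G=(z-Y)^{-1}$ satisfies $\|\mathbb EG-G_0\|\to0$.

Taking normalized traces shows that the mean spectral distribution of $Y$ tends to the semicircle law. For each fixed $t>2$, only $o(D)$ eigenvalues exceed $t$, with high probability.

Next we show that $u^\top Gu$ concentrates. Let $G_j$ be the resolvent with $X_j$ removed, and put $g=Gu$. From $G-G_j=GX_jG-GX_jG_jX_jG$ we get

$$|u^\top(G-G_j)u|\le|g^\top X_jg|+|X_jg|^2 .$$

The Efron–Stein inequality and (4) now give

$$\operatorname{Var}(u^\top Gu)\le2\,\mathbb E\Big\|\sum_j\operatorname{vec}X_j\operatorname{vec}X_j^\top\Big\|+2\eta_0\,\mathbb E\Big\|\sum_jX_j^2\Big\|\to0 .$$

Pass to a subsequence along which the spectral measure of $\theta\Theta$ at $u$ converges to some $\nu$. The spectral measure of $Y$ at $u$ then converges weakly, in probability, to the measure with Stieltjes transform $\int(z-\omega-t)^{-1}d\nu(t)$. For each $t$ the integrand is the transform of a probability measure. For $t>1$ that measure has an atom of mass $1-t^{-2}$ at $t+1/t$.

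Write $\theta$ also for its limit, and put $t_0=1+a/2$. The measure $\nu$ has mean $\theta$ and is supported in $[0,\theta/a]$, so $\nu((t_0,\infty))\ge a^2/4$. The limiting spectral measure of $Y$ at $u$ therefore has mass at least $a^3/12$ above $t_0+1/t_0>2$. With high probability, all eigenvalues in that range are among the top $\lceil qD\rceil$. ∎

We now apply the lemma. The function $H^2/D$ satisfies (7), so one more pilot gives $\hat S=D^{-1}\int H^2d\mu+o(1)$. Put $T=(1+5\delta)I-\hat S$. By Lemma A.4, $\delta I\preceq T\preceq2I$.

Let $J$ consist of the trials that have been neither used nor set aside. Let $W$ be a symmetric matrix with independent uniform signs on and above the diagonal. Form

$$Y=(1+5\delta)^{-1/2}\Big[\frac1{\sqrt{nD}}\sum_{t\in J}e_tH(y_t)+\frac{T^{1/2}WT^{1/2}}{\sqrt{\operatorname{tr}T}}\Big].$$

The artificial second term makes the noise isotropic. The summands $X_j$ are the centred trial terms and the terms belonging to the independent entries of $W$.

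*The noise.* Lemma A.2 gives $(nD)^{-1}\sum_{t\in J}(\mathbb Ee_tH(y_t))^2=o(1)$. Also $\mathbb E\,WTW=(\operatorname{tr}T)I+T-\operatorname{diag}T$. Hence $\mathcal S(I)=I+o(1)$. Lemma A.4 gives $v^2\le40\eta+O(1/D)$. Finally, $|X_j|^2\le C(D/n+1/D)=o(1/\log D)$.

*The signal.* Put $\tilde m_i=m_J(\tilde\chi_i)\le m_i$, so that $\sum_i\tilde m_i\ge1-5\delta$. By Lemma A.2,

$$\mathbb EY=\frac{\lambda\sqrt{n/D}}{\sqrt{1+5\delta}}\,(\Theta_0+o(1)),\qquad\Theta_0=\frac1{2\lambda}\sum_i\tilde m_iA_i\Delta A_i .$$

Here $\operatorname{tr}\Theta_0\le s/\delta$. Let $u$ be a top unit eigenvector of $\Delta$, so that $\Delta\succeq2\lambda uu^\top$. Jensen's inequality and Cauchy–Schwarz give

$$u^\top\Theta_0u\ge\sum_i\tilde m_i(u^\top A_iu)^2\ge\sum_i\frac{\tilde m_i}{u^\top\hat C_iu}\ge\frac{(\sum_i\tilde m_i)^2}{\sum_im_i\,u^\top\hat C_iu}\ge\frac{(1-5\delta)^2}{1+2\delta}.$$

Take $\Theta=\Theta_0/u^\top\Theta_0u$. Then $\operatorname{tr}\Theta\le1/a$. By (5) and the choice of $\delta$, we have $\theta\ge1+\varepsilon/2\ge1+a$.

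Given $q$, choose $\eta\le\min(\eta_0/41,\delta/2)$, and then choose $R$ by Lemma A.3. With conditional probability at least $1-\beta$, Lemma A.5 yields a projection $P_1$ with

$$\operatorname{rank}P_1=\lceil qD\rceil,\qquad\|P_1\Delta P_1\|\ge2\lambda c_0 . \tag{11}$$

The constant $c_0$ does not depend on $q$. So for small $q$ the remaining problem lies far above its detection threshold.

### A.5 Dimension Reduction

Set $q_1=q$ and $q_{j+1}=q_j^{9/8}$. Suppose that $q_jD\ge1$, that $\operatorname{rank}P_j\le\lceil q_jD\rceil+s$, and that

$$\Lambda_j:=\|P_j\Delta P_j\|/(2\lambda)\ge c_0/2 .$$

Let $\ell=q_j^{1/2}D$ and $\chi=\chi_0\,\varphi(|P_jx|^2/\ell)$. Since $\ell\ge\sqrt D$, this function is $C\gamma$-smooth. For small $q$, (6) and Markov's inequality give

$$m:=m_{J_{j+1}}(\chi)\ge p_{j+1}/2-Cq_j^{1/2}\ge p_{j+1}/4 .$$

On the range of $P_j$ form

$$Y_j=\frac1{\lambda n}\sum_{t\in J_{j+1}}e_t\chi(y_t)\,P_jy_ty_t^\top P_j .$$

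Let $P_{j+1}$ project onto its top $\lceil q_{j+1}D\rceil+s$ eigenvectors, or onto all of them if there are fewer. The unknown scalar $\lambda$ does not affect this choice.

By Lemma A.2,

$$Y_j=m\,P_j\Delta P_j/(2\lambda)+E+X,\qquad\|E\|\le C\gamma,\qquad\mathbb EX=0 .$$

By Lemma A.1(a) and (5),

$$\mathbb EX^2\preceq\frac{4\ell}{\lambda^2n}P_j\preceq4q_j^{1/2}P_j .$$

Let $u_j$ be a top unit eigenvector of $P_j\Delta P_j$. With probability at least $1-Cq_j^{1/4}$, we have $|X|^2\le q_j^{5/4}D$ and $|Xu_j|\le q_j^{1/8}$. By Weyl's inequality, the discarded eigenvalues of $Y_j$ are then at most $C\gamma+q_j^{1/16}$.

There are only $O(\log\log D)$ steps before $q_jD<1$. So for small $q$ and large $D$, this bound is below $m\Lambda_j/2$ at every step. Since $|(Y_j-m\Lambda_j)u_j|\le C\gamma+q_j^{1/8}$, we obtain

$$|(P_j-P_{j+1})u_j|\le Cj^2(\gamma+q_j^{1/8}).$$

It follows that

$$\Lambda_{j+1}\ge\Lambda_j|P_{j+1}u_j|^2\ge\Lambda_j\big(1-Cj^4(\gamma^2+q_j^{1/4})\big).$$

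The terms $j^4\gamma^2$ sum to $o(1)$ over all steps. Choose $q$ so small that, in addition, $C\sum_jj^4q_j^{1/4}\le\min(\beta,1/4)$. This choice does not involve $\eta$ or $R$.

Starting from (11), the induction continues to the last step with probability at least $1-\beta$. It ends with a projection $P$ such that

$$\operatorname{rank}P\le s+1,\qquad\|P\Delta P\|\ge\lambda c_0 . \tag{12}$$

### A.6 The Test

For a large constant $\ell$, put $h(x)=\chi_0(x)\,\varphi(|Px|^2/\ell)\,|Px|^2$, so that $0\le h\le2\ell$. Reject if

$$\sum_{t\in J_1}e_th(y_t)>\Big(2\log(1/\alpha)\sum_{t\in J_1}h(y_t)^2\Big)^{1/2}.$$

Under the null hypothesis, the signs in $J_1$ are independent of all the $y_t$ and of $h$. Hoeffding's inequality proves (a), for every $n$ and $D$.

Under the alternative, the weight $\chi_0\,\varphi(|Px|^2/\ell)$ is $C(\gamma+\ell^{-1/2})$-smooth. For large $\ell$ its mass on $J_1$ is at least $p_1/4$. By Lemma A.2, (12) and (5), the left side has mean at least

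$$n\lambda\big(p_1c_0/8-C(\gamma+\ell^{-1/2})\big)\ge c\sqrt{nD}.$$

Its standard deviation is at most $2\ell\sqrt n$, and the right side is at most $2\ell\sqrt{2n\log(1/\alpha)}$. So the test rejects with high probability if $\log(1/\alpha)\le cD$ for a small enough $c$. The failure probabilities of the earlier stages sum to at most $5\beta+o(1)$. This proves (b).

As filters, return an orthonormal basis of the range of $P$, expressed in the original coordinates. By (12) and Lemma A.1(c), one basis vector $\hat w$ has $\hat w^\top\Delta\hat w\ge\lambda c_0/(s+1)\ge c\rho$. By Lemma A.1(a),

$$\mathbb P\big((\hat w^\top y_*)^2>4\big)\le\tfrac14+\delta+o(1)<\tfrac12 ,$$

where $y_*$ is an independent draw. So the median is at most $4$. ∎

## Appendix B. Proof of Theorem 2.1

Use the first $n'=n-\lceil n^{2/3}\rceil$ late trials. Choose uniformly an injection $\pi$ from these trials into the early epoch such that $k_{\pi(t)}\ne k_t$. If there is none, accept. This event depends only on the late labels and the early label counts, and its probability tends to zero.

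Put $y_t=x_t+x_{\pi(t)}$, and let $e_t=1$ exactly when $k_t=1$. Run the test of Theorem 2.2 with the signs $e_t$ and again with $-e_t$, each time at level $\alpha/2$. Reject if either run rejects.

Condition on late labels and early counts for which an injection exists. By symmetry among the early trials, $\pi$ is then uniform over *all* injections. When no admissible injection exists, define a uniform $\pi$ for the analysis, and form fictitious sums with opposite labels. In this extended experiment $\pi$ is independent of the signs.

Given $\pi$, the sums follow model (3) with one of the two sign conventions. Their background has the law of $b_t+b_{\pi(t)}+r_1+r_2$, where $r_1$ and $r_2$ are independent copies of the two condition-specific activities. The real test rejects only if the extended test does. This proves (a).

For (b), fix a filter $w$ that nearly attains $\rho$. Let $v_{\rm E}$ and $v_{\rm L}$ be the variances of $w^\top b_t$ for $t$ uniform in the early and late epoch, and let $v_k=\operatorname{Var}(w^\top r_{k,t})$. Conditioning on epoch and label gives

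$$2\operatorname{Var}(w^\top x_*)\ge v_{\rm E}+v_{\rm L}+v_1+v_2+\tfrac12w^\top\Delta w .$$

Let $d_t$ be $\mathbb Ew^\top b_t$ minus its average over the epoch of $t$. Given $\pi$,

$$\operatorname{Var}(w^\top y_*)\le\frac n{n'}(v_{\rm E}+v_{\rm L})+v_1+v_2+\tfrac12w^\top\Delta w+\frac2{n'}\sum_td_td_{\pi(t)} .$$

For a uniform injection, the last term has mean zero and variance $O(v_{\rm E}v_{\rm L}/n)$. Hence $\operatorname{Var}(w^\top y_*)\le(2+o(1))\operatorname{Var}(w^\top x_*)$ with high probability. The sums then have signal-to-noise ratio at least $(2+\varepsilon/3)\sqrt{D/n'}$. Apply Theorem 2.2 with $\varepsilon/3$ and $\beta/2$. ∎

## Appendix C. Proof of Proposition 2.3

We use the second-moment method, as in [9]. Put $\lambda=\theta\sqrt{D/n}$, draw $u$ uniformly from the unit sphere, and let $\xi_t\sim N(0,2\lambda uu^\top)$.

1. Take $b_t\sim N(0,I)$ under the null and $b_t\sim N(0,I-\lambda uu^\top)$ under the alternative. Then $y_t\sim N(0,I+e_t\lambda uu^\top)$ and $\rho=2\lambda$.
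2. Use the same laws in the late epoch, let the background vanish in the early epoch, and put $r_{k,t}=0$. This halves the variance, so $\rho=4\lambda$.
3. Put $b_t=0$ and $r_{2,t}\sim N(0,I)$. Let $r_{1,t}$ have covariance $I$ under the null and $I-\lambda uu^\top$ under the alternative, and let the change affect the late trials of condition 1. Then $\rho=2\lambda$.

Let $\mathcal L_u$ be the likelihood ratio, and put $t=\lambda^2(u^\top u')^2$. A trial with covariance $I\pm\lambda uu^\top$ contributes the factor $(1-t)^{-1/2}$ to $\mathbb E_0\mathcal L_u\mathcal L_{u'}$. This expectation therefore equals $(1-t)^{-n/2}$ in the first two settings, and $\big(\tfrac12+\tfrac12(1-t)^{-1/2}\big)^{2n}$ in the third.

Since $(1-t)^{-1/2}\le1+t/(2(1-t))$, both expressions are at most

$$\exp\big(\zeta D(u^\top u')^2/2\big),\qquad \zeta=\frac{\theta^2}{1-\lambda^2}\le1-\frac{1-\theta^2}2 .$$

The moments of $D(u^\top u')^2$ are at most those of a $\chi^2_1$ variable. Hence the averaged likelihood ratio $\mathcal L$ satisfies $\mathbb E_0\mathcal L^2\le(1-\zeta)^{-1/2}$. By Cauchy–Schwarz, the average power of a test of level $\alpha$ is at most $\sqrt\alpha\,(1-\zeta)^{-1/4}$. ∎
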